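# Efficiency of spatial signs and necessity of the fourth moment for heavy-tailed data with a Gaussian component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear spectral statistics of the spatial-sign covariance matrix obey a central limit theorem when the tail index exceeds four, with a variance that grows with the kurtosis. We ask whether any other statistic can do better. We estimate $\operatorname{tr}g(\Sigma)$, for a polynomial $g$, in an independent components model with unknown mixing matrix and $p/n\to y$. The shape matrix $\Sigma$ lies near a diagonal matrix with finitely many distinct eigenvalues. The component law is known and symmetric, has tails $O(x^{-4})$, and has a Gaussian component. We assume that either its non-Gaussian part is small or $y$ is large. When the fourth moment is finite, we find the exact local minimax risk and show that a spatial-sign statistic attains it. When it is infinite and $g'$ is not constant on the spectrum, no estimator has bounded error. For a Student $t_4$ component the optimal error is then of order $\sqrt{\log p}$.

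**MSC2020:** Primary 62H12; secondary 62C20, 60B20.

**Keywords:** Fisher information, heavy tails, local minimax risk, spatial signs, spectral functionals.

## 1. Introduction

Many procedures in multivariate analysis rest on a spectral functional of the shape matrix, such as the sum of its squared eigenvalues. Let the observations $X_1,\dots,X_n\in\mathbb R^p$ be the rows of
$$\mathbf X=\mathbf ZA,\qquad \Sigma_A=\frac{p\,AA^\top}{\operatorname{tr}(AA^\top)},\tag{1}$$
where $A$ is invertible and the entries of $\mathbf Z$ are i.i.d. copies of a standardized variable $Z$. Then $A=\omega\Sigma_A^{1/2}O$ for a scale $\omega>0$ and an orthogonal matrix $O$. With $Y_i=X_i/\|X_i\|$, the spatial-sign covariance matrix is
$$\mathbf B=\frac pn\sum_{i=1}^nY_iY_i^\top .$$
Its eigenvalues do not depend on $\omega$ or $O$, so its spectral theory is usually stated for $A=\Sigma^{1/2}$.

For $p/n\to y$, Li et al. (2022) proved a central limit theorem (CLT) for the linear spectral statistics of $\mathbf B$ under five moments. Chen and Wang (2025) extended it to regularly varying populations of index $\alpha>4$. For diagonal $\Sigma$ with limiting spectral moments $\alpha_k$, the limiting variance of $\operatorname{tr}\mathbf B^2$ is
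$$4y(\tau-1)(\alpha_4-2\alpha_2\alpha_3+\alpha_2^3)+4y^2\alpha_2^2,\qquad \tau=\mathbb EZ^4 .\tag{2}$$
From the presence of $\tau$, Chen and Wang inferred that their condition is close to necessary for $\mathbf B$. For $\Sigma=I$ the first term vanishes, and the threshold drops to $\alpha=3$ (Li et al., 2024). Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) treat $\operatorname{tr}\mathbf B^2$ in that case for still heavier tails.

These results concern particular statistics. Since all coordinates of $\mathbf Z$ share one law, a more robust procedure might be expected to remove the kurtosis altogether. This raises two questions.

- **Question 1:** Can another estimator have smaller risk than (2)?
- **Question 2:** Can any estimator have bounded error when $\tau=\infty$?

Under Assumptions (a)–(d) below, both answers are negative, even if the law of $Z$ is known. For Question 2 this requires a nonspherical shape. The assumptions ask for a symmetric law with a Gaussian component and tails $O(x^{-4})$, and for either a small non-Gaussian part or a large $y$. For every $y$, they admit regularly varying laws of every index $\alpha\ge4$. The lower bounds apply to all estimators in model (1). In the submodel $A=\Sigma^{1/2}$ they apply to all estimators invariant under rotation and rescaling of the data, and hence to every function of the eigenvalues of $\mathbf B$.

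The closest efficiency results that we know are due to Koltchinskii (2024), for trace functionals of Gaussian covariance operators whose effective rank is small compared with $n$. Here $p$ and $n$ are comparable, and the kurtosis is the main issue. The usual semiparametric lower bound produces a kurtosis term by perturbing the law of $Z$, which is impossible when that law is known. We show instead that the unknown orientation destroys, to first order, all information about scale beyond sums of squares. Barbier et al. (2024) argue, numerically and by mean-field methods, for a related phase of extensive-rank matrix denoising in which the hidden factor cannot be recovered.

Several tools are borrowed. To show that the orientation is hidden, we use the conditioned second moment method for spiked models (Banks et al., 2018; Perry et al., 2018). We pass from information to risk by combining higher-order scores (Bhattacharyya, 1946) with the argument of Hodges and Lehmann (1951). Our estimators are versions of the cycle statistics of Kong and Valiant (2017).

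Section 2 gives the assumptions and the information bounds. Section 3 states the main theorems, and Section 4 evaluates an example. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Heavy-tailed populations

We use the following conditions.

- **(a)** $n,p\to\infty$ and $p/n\to y\in(0,\infty)$.
- **(b)** $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ has trace $p$, and its entries lie in a fixed finite subset of $(0,\infty)$. Its spectral distribution converges to $H$, which gives mass at least $h>0$ to each point of that set.
- **(c)** $Z=\sqrt{1-v}\,\zeta+\sqrt v\,\xi$ with $0\le v<1$. Here $\zeta$ is standard normal, and $\xi$ is independent of $\zeta$ and symmetric, with $\mathbb E\xi^2=1$ and $\mathbb P(|\xi|>x)\le Kx^{-4}$ for $x>0$.
- **(d)** Either $v\le v_0(K,hy)$ or $hy\ge y_0(K,v)$.

The positive constants $v_0$ and $y_0$ are fixed in Appendix B.1. The law of $Z$ does not depend on $p$.

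**Example (Student component).** Let $\xi$ be a standardized Student variable with $\alpha\ge4$ degrees of freedom, and let $v>0$. One constant $K$ serves all these $\alpha$. The variable $Z$ is regularly varying with index $\alpha$. Its fourth moment is $\tau=3+6v^2/(\alpha-4)$ for $\alpha>4$, and is infinite for $\alpha=4$.

A *block* is a maximal set of indices with a common $\lambda_j$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Tensors carry the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm. We write $E_{jl}$ for the matrix units and $\mathrm{He}_q$ for the monic Hermite polynomials. In a starred sum, the indices $i_1,\dots,i_r$ are distinct, and so are $j_1,\dots,j_r$. Subscripts are cyclic.

Put $\sigma^2=(1-v)/3$ and write
$$\mathbf Z=\boldsymbol\eta+\sigma\mathbf G,\qquad \boldsymbol\eta=\sqrt v\,\boldsymbol\xi+\sigma(\mathbf G_1+\mathbf G_2),$$
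where $\mathbf G,\mathbf G_1,\mathbf G_2$ are standard Gaussian matrices, independent of each other and of $\boldsymbol\xi$. For a single entry we write $Z=\eta+\sigma G$.

### 2.2. Hidden rotations

Call column $j$ *bad* if $\max_i|\xi_{ij}|>n^{2/5}$, and *good* otherwise. A column is bad with probability at most $Kn^{-3/5}$. Let $\mathcal B$ be the set of bad columns.

Given $\mathcal B$, let $U$ fix the bad coordinates and act on the good coordinates of each block by an independent Haar rotation. Let $U'$ be a conditionally independent copy of $U$ given $(\boldsymbol\eta U,\mathcal B)$. Denote their rows by $u_j$ and $u_j'$.

**Proposition 2.1.** *Under (a)–(d), $\ \mathbb E\max_{j,l\notin\mathcal B}|\langle u_j,u_l'\rangle|\le Cp^{-1/12}$.*

### 2.3. Information in Gram matrices

Let $\mathbf Z_b$ consist of the columns of $\mathbf Z$ in block $b$, and let $\mathcal G$ be the $\sigma$-field generated by the matrices $\mathbf Z_b\mathbf Z_b^\top$. Define
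$$[S]=\|\mathbb E(S\mid\mathcal G)\|_2 .$$

Consider $n\times p$ multi-indices $\nu$ with a bounded number of nonzero entries, at most two in each row. Call $\nu$ *cubic* if one nonzero entry equals $3$ and the others equal $1$. Put $\mathrm{He}_\nu(\mathbf G)=\prod_{i,j}\mathrm{He}_{\nu_{ij}}(G_{ij})$.

**Proposition 2.2.** *Assume (a)–(d). Let $S=\sum_\nu c_\nu(\boldsymbol\eta)\mathrm{He}_\nu(\mathbf G)$ be a sum over cubic $\nu$, with $|c_\nu|\le\bar c_\nu$ for constants $\bar c_\nu$. Then*
$$[S]^2\le Cp^{-1/12}\sum_\nu\bar c_\nu^2 .$$

For uniformly bounded coefficients and centered functions in $L^2(Z)$, set
$$\mathcal S_1(\phi)=\frac1p\sum_{i,j}a_j\phi(Z_{ij}),\qquad 
\mathcal S_r(\phi_1,\dots,\phi_r)=\frac1{p^r}\sum^*_{\mathbf i,\mathbf j}a_{\mathbf j}\prod_{t=1}^rZ_{i_tj_t}\,\phi_t(Z_{i_tj_{t+1}})\quad(r\ge2).$$
Let $\mathcal P_q$ be the space of polynomials of degree at most $q$ that belong to $L^2(Z)$.

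**Proposition 2.3.** *Under (a)–(d), $[\mathcal S_r]\to0$ for each fixed $r\ge1$, provided one of its arguments is orthogonal to $\mathcal P_2$.*

The location and scale scores of $Z$ are $\psi(Z)=\mathbb E(G\mid Z)/\sigma$ and $s(Z)=Z\psi(Z)-1$. Both are centered and square integrable, and they are odd and even respectively. Gaussian integration by parts gives $\mathbb EZ\psi(Z)=1$ and $\mathbb EZ^2s(Z)=2$. Their projections on $\mathcal P_2$ are therefore
$$\psi\mapsto z,\qquad s\mapsto \frac{2(z^2-1)}{\tau-1},\tag{3}$$
where the second is zero if $\tau=\infty$. Thus the Gram matrix of a block of size $m$ carries Fisher information $nm\{4/(\tau-1)+o(1)\}$ about the logarithm of its scale. At index four we have a rate.

**Proposition 2.4.** *Assume (a)–(d) with $v>0$, and let $\xi$ have a density bounded below by $c(1+|x|)^{-5}$. If the $a_j$ are constant on blocks, then $[\mathcal S_1(s)]\le C/\sqrt{\log p}$.*

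## 3. Main results

Fix a polynomial $g(x)=\sum_{d=0}^kg_dx^d$. We estimate $\theta(A)=\operatorname{tr}g(\Sigma_A)$ over
$$\mathcal N_\epsilon=\{A:\|\Sigma_A-\Lambda\|\le\epsilon\},\qquad 0<\epsilon\le\tfrac12\min_j\lambda_j .$$
An estimator is any measurable function of $\mathbf X$. It may depend on $\Lambda$, $\epsilon$ and the law of $Z$. Define
$$w_1(x)=xg'(x)-x\int ug'(u)\,dH(u),$$
$$w_r(x_1,\dots,x_r)=\sum_{d=r}^k d\,g_d\sum_{\substack{d_1+\dots+d_r=d\\ d_t\ge1}}x_1^{d_1}\cdots x_r^{d_r}\qquad(r\ge2).$$

### 3.1. Finite fourth moment

For $\tau<\infty$, put
$$V=(\tau-1)\,y\int w_1^2\,dH+\sum_{r=2}^k\frac{2y^r}{r}\int w_r^2\,dH^{\otimes r}.$$
With $(n)_d=n(n-1)\cdots(n-d+1)$ and $\hat t_0=p$, define the spatial-sign estimator by
$$\hat t_d=\frac{p^d}{(n)_d}\sum_{\mathbf i}^*\prod_{t=1}^d\langle Y_{i_t},Y_{i_{t+1}}\rangle,\qquad 
\hat\theta_{\rm sign}=\sum_{d=0}^kg_d\hat t_d+(\tau-1)\int xw_1(x)\,dH(x).$$
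The last term is a constant bias correction, evaluated at the centre of $\mathcal N_\epsilon$.

**Theorem 3.1.** *Assume (a)–(d) and $\tau<\infty$.*

*(i) For every $\epsilon$,*
$$\liminf_{p\to\infty}\ \inf_{\hat\theta}\ \sup_{A\in\mathcal N_\epsilon}\mathbb E_A\{\hat\theta-\theta(A)\}^2\ge V .$$

*(ii) For a constant $C$ not depending on $\epsilon$,*
$$\limsup_{p\to\infty}\ \sup_{A\in\mathcal N_\epsilon}\mathbb E_A\{\hat\theta_{\rm sign}-\theta(A)\}^2\le V+C\epsilon .$$

For $g(x)=x^2$ we have $w_1(x)=2(x^2-\alpha_2x)$ and $w_2=2x_1x_2$, so $V$ equals (2). Moreover $\hat t_2=\frac n{n-1}(\operatorname{tr}\mathbf B^2-p^2/n)$. The variance in the CLT for $\operatorname{tr}\mathbf B^2$ is therefore exactly the local minimax risk.

### 3.2. Infinite fourth moment

**Theorem 3.2.** *Assume (a)–(d) and $\tau=\infty$, and suppose that $g'$ is not constant on the support of $H$.*

*(i) For every bounded sequence $M_p$,*
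$$\inf_{\hat\theta}\ \sup_{A\in\mathcal N_\epsilon}\mathbb P_A\big(|\hat\theta-\theta(A)|>M_p\big)\to1.\tag{4}$$

*(ii) If $\xi$ has a density bounded below by $c(1+|x|)^{-5}$, then (4) holds for every $M_p=o(\sqrt{\log p})$.*

*(iii) Some estimator has error $O_{\mathbb P}(\sqrt{\log p})$, uniformly on $\mathcal N_\epsilon$.*

The Student example with $\alpha=4$ satisfies the hypothesis of (ii) and has every moment of order below four. Hence no moment condition of lower order can guarantee bounded error in model (1), whichever statistic is used. The condition on $g'$ is equivalent to $\int w_1^2\,dH>0$. It excludes $\Lambda=I$, in line with the lower threshold known for that case.

The unknown orientation is essential. If $A$ is known to be positive, diagonal and constant on the given blocks, then the blockwise averages of $|X_{ij}|$ estimate $\theta(A)$ with error $O_{\mathbb P}(1)$ under two moments. Our lower bounds make no claim about a fixed law of index $\alpha<4$, a law without a Gaussian component, or parameters outside (d).

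## 4. A numerical example

Chen and Wang simulate $\operatorname{tr}\mathbf B^2$ for $H=\frac12(\delta_{1.2}+\delta_{0.8})$. Here $\alpha_2=1.04$ and $w_1=\pm0.384$, so
$$V=0.147456\,(\tau-1)\,y+4.3264\,y^2 .$$
Their design has $y=1$ and $\tau=15$, which gives $V\approx6.39$, the variance they report. Their pure Student law does not satisfy (c). However, the law in our example has $\tau=15$ when $\alpha=4+v^2/2$. For small $v$, no estimator improves on this value under that law. As $\alpha\downarrow4$ with $v$ fixed, the local minimax risk diverges like $0.88\,v^2/(\alpha-4)$. At $\alpha=4$ the optimal error is of order $\sqrt{\log p}$.

## Appendix A: Auxiliary lemmas

**Lemma A.1** (Bakry–Émery criterion; Anderson, Guionnet and Zeitouni, 2010, Section 4.4). *Let $U\in SO(m)$ have density proportional to $e^{\langle M,U\rangle}$, and suppose $\kappa=(m-2)/4-\|M\|>0$. Then, for every matrix $Q$,*
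$$\mathbb Ee^{\langle Q,U-\mathbb EU\rangle}\le e^{\|Q\|_F^2/(2\kappa)}.$$

Indeed, the Ricci curvature in the Frobenius metric is $(m-2)/4$. Along a unit-speed geodesic $Ue^{tL}$, the log-density has second derivative $\langle M,UL^2\rangle\le\|M\|$ at $t=0$. The criterion gives a logarithmic Sobolev inequality, and Herbst's argument gives the bound.

**Lemma A.2** (Bandeira and van Handel, 2016, Corollary 3.12). *Let an $n\times m$ matrix have independent symmetric entries, bounded by $L$ and of variance at most one. Its norm exceeds $3\sqrt{n+m}+t$ with probability at most $(n+m)e^{-ct^2/L^2}$.*

The next lemma is where the tail exponent four is needed.

**Lemma A.3.** *Let $x,x'\in\mathbb R^n$ be independent, with i.i.d. entries distributed as $\xi$ given $|\xi|\le n^{2/5}$. There are $\beta=\beta(K)>0$ and a set $\mathcal T$ with $\mathbb P(x\notin\mathcal T)\le Ce^{-cn^{1/30}}$ such that*
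$$\mathbb E\big[e^{\beta\langle x,x'\rangle^2/n};\ x,x'\in\mathcal T\big]\le2e^{n^{2/3}} .$$

*Proof.* Let $\mathcal T$ be the set on which
$$\sum_ix_i^2\,1(|x_i|>T)\le16KnT^{-2}+n^{5/6}\quad\text{for all }T>0 .$$
The summands are at most $n^{4/5}$ and have mean at most $2KT^{-2}$. For large $n$, only $T\in[n^{-1},n^{2/5}]$ matters. Bernstein's inequality at $O(\log n)$ dyadic values of $T$ gives the probability bound.

For $t\ne0$, take $T=|t|^{-1/2}$. The indices with $\max(|x_i|,|x_i'|)\le T$ contribute symmetric terms bounded by one to $t\langle x,x'\rangle$. The exponential moment of their sum is at most $e^{nt^2}$. For the other indices, use $|x_ix_i'|\le\max(x_i^2,x_i'^2)$. When $x,x'\in\mathcal T$, they contribute at most
$$32Knt^2+2|t|n^{5/6}\le(32K+1)nt^2+n^{2/3}.$$
Thus $\mathbb E[e^{t\langle x,x'\rangle};x,x'\in\mathcal T]\le\exp\{(32K+2)nt^2+n^{2/3}\}$. Integrate over $t\sim N(0,2\beta/n)$ with $\beta=1/\{8(32K+2)\}$. ∎

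**Lemma A.4.** *For $q\ge1$, the functions $\mathbb E\{b(\eta)\mathrm{He}_q(G)\mid Z\}$ with $b$ bounded form a dense subspace of $\mathcal P_{q-1}^\perp\subset L^2(Z)$.*

*Proof.* Conditioning on $\eta$ shows that these functions are orthogonal to $\mathcal P_{q-1}$. Let $\chi\in L^2(Z)$, and choose $x_0$ with $\mathbb E\chi(x_0+\sigma G)^2<\infty$. By the Gaussian change of measure, $\bar\chi(x)=\mathbb E\chi(x+\sigma G)$ is entire, and
$$\sigma^l\bar\chi^{(l)}(x)=\mathbb E\{\chi(x+\sigma G)\mathrm{He}_l(G)\},\qquad l\ge0.\tag{5}$$
Suppose $\chi$ is orthogonal to all the stated functions. Then $\bar\chi^{(q)}\equiv0$, because $\eta$ has a positive density. By (5), the Hermite coefficients of $\chi(x_0+\sigma\,\cdot)$ of order at least $q$ vanish. Hence $\chi\in\mathcal P_{q-1}$. ∎

For fixed symmetric functions $a_r$, write $a_r(\mathbf j)=a_r(\lambda_{j_1},\dots,\lambda_{j_r})$. On functions of a $p\times p$ matrix $W$, define
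$$\mathcal D=\sum_{r=1}^kp^{-r}\sum_{j_1,\dots,j_r}a_r(\mathbf j)\,\partial_{j_1j_2}\partial_{j_2j_3}\cdots\partial_{j_rj_1}.\tag{6}$$
A bounded function on the line cannot have a uniformly negative derivative. In high dimensions the same is true of $\mathcal D$, even on a small ball.

**Lemma A.5.** *Fix $\delta>0$. Let $b_p$ be smooth on $\{\|W\|<4\delta\}$, with $|b_p|+|\mathcal Db_p|\le C$ and with partial derivatives up to order $k$ bounded by $p^C$. Then*
$$\liminf_{p\to\infty}\ \sup_{\|W\|\le3\delta}\mathcal Db_p(W)\ge0 .$$

*Proof.* Let $W=\delta p^{-1/2}\Gamma$ with $\Gamma$ standard Gaussian. Then $\mathcal D=\sum_r\langle f_r,\nabla_\Gamma^r\rangle$, where $f_r$ is the symmetrization of
$$\delta^{-r}p^{-r/2}\sum_{\mathbf j}a_r(\mathbf j)\bigotimes_tE_{j_tj_{t+1}} .$$
We have $\|f_r\|=O(1)$. Split the $r$ slots of the displayed tensor into nonempty groups of sizes $l$ and $r-l$, and view it as a matrix. Fixing the first group determines at least $l+1$ of the $j_t$. Fixing the second determines at least $r-l+1$. By Schur's test, the operator norm is $O(p^{-r/2}p^{(r-2)/2})=O(1/p)$. Hence every contraction of $f_r$ with $f_{r'}$ over $l\ge1$ slots has norm $O(1/p)$, unless $l=r=r'$.

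Let $\mathcal D^*$ be the Gaussian adjoint of $\mathcal D$. The variables $\Psi_q=(\mathcal D^*)^q1$ are the Wick powers of $\Psi=\Psi_1$. Pass to a subsequence along which $\mathbb E\Psi^2=\sum_rr!\|f_r\|^2\to J$. The product formula for multiple Wiener integrals (Nourdin and Peccati, 2012, Theorem 2.7.10) gives
$$\Psi\Psi_q=\Psi_{q+1}+qJ\Psi_{q-1}+o_{L^2}(1),$$
because every omitted term contains one of the small contractions.

Suppose $J>0$. By induction and Gaussian hypercontractivity, $\Psi_q=J^{q/2}\mathrm{He}_q(\Psi/\sqrt J)+o_{L^2}(1)$. Since $\mathbb E\Psi_q=0$ for $q\ge1$, the variable $\Psi/\sqrt J$ converges to a standard normal, with all moments.

Let $\varphi$ be the standard normal density, and fix $\gamma>0$. Finite sums of Hermite functions are dense in the Schwartz space. So there is a polynomial multiple $f$ of $\sqrt\varphi$ with $\int f^2=1$ and $\int f'^2\le\gamma^2$. Write $P=f^2/\varphi=\sum_qc_q\mathrm{He}_q\ge0$, and set $\pi_p=\sum_qc_qJ^{-q/2}\Psi_q$. Then
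$$\pi_p=P(\Psi/\sqrt J)+o_{L^2}(1),\qquad\mathbb E\pi_p=1,\qquad \mathbb E|\mathcal D^*\pi_p|\to\sqrt J\int|(P\varphi)'|\le2\gamma\sqrt J .$$
If $J=0$, take $\pi_p=1$, for which $\mathbb E|\mathcal D^*\pi_p|\to0$.

Mollify the indicator of $\{\|W\|\le3.5\delta\}$ at scale $\delta/(4p)$ in each entry. The resulting cutoff $\vartheta$ equals one for $\|W\|\le3\delta$, is supported in $\{\|W\|<4\delta\}$, and has polynomially bounded derivatives. We have
$$\mathbb E\{\pi_p\,\mathcal D(\vartheta b_p)\}=\mathbb E\{\vartheta b_p\,\mathcal D^*\pi_p\}.$$
Since $\mathbb P(\|W\|>3\delta)\le e^{-p/2}$, the left side is at most $\sup_{\|W\|\le3\delta}\mathcal Db_p+o(1)$. The right side is at least $-2C\gamma\sqrt J-o(1)$. Let $\gamma\to0$. ∎

## Appendix B: Proofs of the information propositions

### B.1. Proof of Proposition 2.1

By Markov's inequality, $|\mathcal B|\le hp/4$ outside an event of probability $O(n^{-3/5})$. Condition on such a set $\mathcal B$. Rows from different blocks are orthogonal, so fix one block and keep only its $m$ good columns. For large $p$ we have $hp/2\le m\le p$ and $n/m\le3/(hy)$. The discarded columns are independent of those kept. Now $U$ is Haar on $SO(m)$, and the columns $x_1,\dots,x_m$ of $\boldsymbol\xi$ are as in Lemma A.3.

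Write $\sqrt v\,\boldsymbol\xi=\Xi_++\Xi_-$, where $\Xi_+$ retains the first two columns and $\Xi_-$ the rest. Then $\boldsymbol\eta U=\boldsymbol\eta_++\boldsymbol\eta_-$, where
$$\boldsymbol\eta_\pm=\Xi_\pm U+\sigma\mathbf G_\pm .$$
Here $\mathbf G_+=\mathbf G_1U$ and $\mathbf G_-=\mathbf G_2U$ are standard Gaussian, independent of each other and of $(\boldsymbol\xi,U)$.

**Step 1: side information.** We construct a $\sigma$-field $\mathcal H$ that contains $\boldsymbol\eta_-$ and is generated by functions of $(\Xi_-,U,\mathbf G_-)$. Outside an event of probability $Ce^{-cn^{1/5}}$, it will satisfy
$$\mathbb E\big(e^{\langle b_1,u_1\rangle+\langle b_2,u_2\rangle}\mid\mathcal H\big)\le\exp\{5(\|b_1\|^2+\|b_2\|^2)/m\}\quad\text{for all }b_1,b_2.\tag{7}$$

- *Case 1: $v$ is small.* Let $\mathcal H$ be generated by $(\Xi_-,\boldsymbol\eta_-)$. The conditional density of $U$ is proportional to $e^{\langle M,U\rangle}$, with $M=\sigma^{-2}\Xi_-^\top\boldsymbol\eta_-$. Take $v_0\le1/2$. Lemma A.2 and the Gaussian norm bound give $\|M\|\le C\sqrt v\,(n+m)$ with the required probability, for an absolute $C$. Choose $v_0$ so that this is at most $m/8$. The conditional law is unchanged when $u_1$ and $u_2$ both change sign, so their means vanish. Lemma A.1 gives (7).

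- *Case 2: $y$ is large.* Choose $y_0\ge6$, so that $n\le m/2$. Let $\mathcal H$ be generated by $(\Xi_-,\Xi_-U,\mathbf G_-)$. Conditionally, $(u_1,u_2)$ is a uniform orthonormal pair in $\ker(\Xi_-U)$, which has dimension at least $m/2$. Lemma A.1 on this subspace, with $M=0$, gives (7).

We further decrease $v_0$, or increase $y_0$, so that
$$80v^2n/(\sigma^4m)\le\beta(K).\tag{8}$$

**Step 2: a second moment bound.** Work conditionally on $\mathcal H$, on the event where (7) holds. The matrix $\Xi_+$ keeps its law and is independent of $U$. Let $e$ be any unit vector computed from $\boldsymbol\eta_+$ and independent randomness. Each $u_l'$ is such a vector. Let $\mathcal E$ be the event $\{x_1,x_2\in\mathcal T\}$.

Given $(\Xi_+,U)$, let $L$ be the density of $\boldsymbol\eta_+$ relative to the law $\mathbb Q$ of $\sigma\mathbf G_+$. For even $q$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\langle e,u_1\rangle^q;\mathcal E]
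=\mathbb E_{\mathbb Q}\big\langle e^{\otimes q},\mathbb E_{\Xi_+,U}[Lu_1^{\otimes q};\mathcal E]\big\rangle
\le\big(\mathbb E[\langle u_1,\tilde u_1\rangle^q\exp(\Delta);\mathcal E\cap\tilde{\mathcal E}]\big)^{1/2}.$$
Tildes denote an independent copy given $\mathcal H$, and
$$\Delta=\frac v{\sigma^2}\sum_{a,b\le2}\langle x_a,\tilde x_b\rangle\langle u_a,\tilde u_b\rangle .$$
Integrate over $U$ using (7). Then apply Hölder's inequality to the four pairs $(a,b)$, followed by (8) and Lemma A.3. This yields
$$\mathbb E[\exp(2\Delta);\mathcal E\cap\tilde{\mathcal E}]
\le\mathbb E\Big[\exp\Big(\frac{20v^2}{\sigma^4m}\sum_{a,b\le2}\langle x_a,\tilde x_b\rangle^2\Big);\mathcal E\cap\tilde{\mathcal E}\Big]\le2\exp(n^{2/3}).$$
Also, (7) implies $\mathbb E\langle u_1,\tilde u_1\rangle^{2q}\le(Cq/m)^q$. With $q=2\lceil n^{2/3}\rceil$, a second use of Cauchy–Schwarz gives
$$\mathbb E[\langle e,u_1\rangle^q;\mathcal E]\le(Cq/m)^{q/4}.$$
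By Markov's inequality, $|\langle u_l',u_1\rangle|\le Cn^{-1/12}$ outside an event of probability $C\exp(-cn^{1/30})$. The argument applies to every $u_j$, and a union bound finishes the proof. ∎

### B.2. Proof of Proposition 2.2

Given $(\boldsymbol\eta,\mathcal B)$, the $\mathrm{He}_\nu(\mathbf G)$ are orthogonal with squared norm $6$. The terms that meet a bad column therefore have total squared norm at most $Cn^{-3/5}\sum\bar c_\nu^2$. Let $S^\circ(\boldsymbol\eta,\mathbf G)$ be the sum of the other terms.

The matrix $\tilde{\mathbf G}=\mathbf GU$ is standard Gaussian and independent of $(\boldsymbol\eta,\mathcal B,U)$. The matrices $\mathbf Z$ and $\mathbf ZU=\boldsymbol\eta U+\sigma\tilde{\mathbf G}$ have the same block Gram matrices. Hence $\mathcal G$ is contained in the $\sigma$-field of $(\boldsymbol\eta U,\mathcal B,\tilde{\mathbf G})$. Write the square of the conditional expectation given this larger field using two conditionally independent copies. With $R=UU'^\top$, we obtain
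$$[S^\circ]^2\le\mathbb E\{S^\circ(\boldsymbol\eta,\mathbf G)\,S^\circ(\boldsymbol\eta R,\mathbf GR)\},$$
where $\mathbf G$ is independent of $(\boldsymbol\eta,\mathcal B,R)$. Restrict $R$ to the good indices, where it is still orthogonal, and put $\rho=\max|R_{jl}|$.

Integrate over $\mathbf G$. Rotation preserves the Hermite degree of each row, so $\nu$ pairs only with multi-indices having the same row degrees. For given row degrees, the pairing matrix in the normalized Hermite basis is a tensor product over rows. Each factor has norm at most one. Exactly one row has degree $3$ or $4$.

If its degree is $3$, the factor is $(R_{jl}^3)$, whose norm is at most $\rho$ by Schur's test. If its degree is $4$, the basis elements are $\mathrm{He}_3(G_{ij})G_{ij'}/\sqrt6$ with $j\ne j'$. The factor then has entries
$$R_{jl}^3R_{j'l'}+3R_{jl}^2R_{jl'}R_{j'l}.$$
The first part has norm at most $\rho$. For coefficient matrices $Q,Q'$, the second gives the bilinear form
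$$3\sum_{j,l}R_{jl}^2\,(QR)_{jl}\,(RQ'^\top)_{jl},$$
whose modulus is at most $3\rho^2\|Q\|_F\|Q'\|_F$. Thus $[S^\circ]^2\le24\,\mathbb E\rho\sum\bar c_\nu^2$, and Proposition 2.1 applies. ∎

### B.3. Proof of Proposition 2.3

Each summand of $\mathcal S_r$ is a product of centered functions of distinct entries. Two summands are orthogonal unless they use the same entries, and each set of entries occurs at most $2r$ times. So $\|\mathcal S_r\|_2$ is bounded, uniformly in $p$, by a constant times the product of the norms of the factors. This remains true if the linear factors are replaced by other centered functions.

We may therefore approximate every factor in $L^2(Z)$. Apply Lemma A.4 with $q=3$ to one factor orthogonal to $\mathcal P_2$, and with $q=1$ to all the others. The resulting sum equals $\mathbb E(S\mid\mathbf Z)$, where $S$ is as in Proposition 2.2 and $\sum\bar c_\nu^2=O(1)$. Since $[\mathbb E(S\mid\mathbf Z)]=[S]\to0$, the result follows. ∎

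### B.4. Proof of Proposition 2.4

It suffices to treat one block, of size $m$. Sums below run over its $nm$ entries. Let $F$ be centered and $\mathcal G$-measurable, with $\|F\|_2=1$. Put $\chi(z)=(nm)^{-1/2}\sum\mathbb E(F\mid Z_{ij}=z)$. For centered $\phi$,
$$\mathbb E\Big\{F\,(nm)^{-1/2}\sum\phi(Z_{ij})\Big\}=\mathbb E\chi(Z)\phi(Z).$$
Hence $\|\chi\|_2\le1$, and we must bound $\mathbb E\chi(Z)s(Z)$.

By (5), $\|\bar\chi^{(l)}(\eta)\|_2\le C$ for $l\le3$. Since $ZG/\sigma-1=\eta G/\sigma+\mathrm{He}_2(G)$, (5) also gives
$$\mathbb E\chi(Z)s(Z)=\mathbb E\{\eta\bar\chi'(\eta)+\sigma^2\bar\chi''(\eta)\}.\tag{9}$$
Apply Proposition 2.2 to $(nm)^{-1/2}\sum\operatorname{sign}\{\bar\chi'''(\eta_{ij})\}\mathrm{He}_3(G_{ij})$. Its inner product with $F$ is $\sigma^3\mathbb E|\bar\chi'''(\eta)|$, which is therefore $O(p^{-1/24})$.

Take $T=p^{1/192}$. The density of $\eta$ is at least $c(1+|x|)^{-5}$, so $\int_{-T}^T|\bar\chi'''|\le CT^{-3}$. Let $P(x)=q_0+q_1x+q_2x^2$ be the quadratic Taylor polynomial of $\bar\chi$ at zero. On $[-T,T]$, the difference $\bar\chi-P$ and its first two derivatives are $O(1/T)$.

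By Cauchy–Schwarz and (c), the event $|\eta|>T$ contributes $O(1/T)$ to (9). By symmetry, $q_1$ contributes nothing. Hence $|\mathbb E\chi s|\le2|q_2|+C/T$. Finally, symmetry and the lower bound on the density give
$$C\ge\mathbb E[P(\eta)^2;|\eta|\le T]\ge q_2^2\,\mathbb P(|\eta|\le T)\operatorname{var}(\eta^2\mid|\eta|\le T)\ge cq_2^2\log T.\qquad∎$$

## Appendix C: Proof of Theorem 3.1

### C.1. The lower bound

Let $F$ be an estimator with maximal risk $\mathcal R_p$ on $\mathcal N_\epsilon$. Passing to a subsequence, we may assume $\mathcal R_p\to\mathcal R<\infty$. In (6), choose
$$a_1=\tfrac12(\tau-1)y\,w_1,\qquad a_r=\frac{y^r}{r}w_r\quad(r\ge2).$$

Let $O$ be Haar on the group of orthogonal matrices commuting with $\Lambda$. For $\|W\|<4\delta$, put
$$A_W=O(I+W)\Lambda^{1/2}.$$
For small $\delta$ this matrix belongs to $\mathcal N_\epsilon$, and $\theta(W):=\theta(A_W)$ does not depend on $O$. The event $\Omega=\{\max|\eta_{ij}|\le p^{3/4}\}$ has probability $1-O(1/p)$. Define
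$$\Phi(W)=\mathbb E\{F(\mathbf ZA_W)\mid\Omega\}.$$
Then $\Phi-\theta$ is uniformly bounded. The constants $C$ below do not depend on $\delta$.

**Step 1: the target.** We have $\theta(W)=\operatorname{tr}g(pQ/\operatorname{tr}Q)$ with $Q=\Lambda(I+W)^\top(I+W)$. This function is holomorphic on a complex operator-norm ball of fixed radius. Its first partial derivatives are bounded there, because $\partial_{jl}Q$ has bounded norm and rank at most two. By Cauchy's estimates, its partial derivatives of orders $1,\dots,k$ are bounded and Lipschitz in operator norm on a smaller ball. Hence $\mathcal D\theta(W)=\mathcal D\theta(0)+O(\delta)$, and tuples with repeated indices contribute $O(1/p)$.

Direct differentiation gives $\partial_{jj}\theta(0)=2w_1(\lambda_j)+o(1)$. For $r\ge2$ distinct indices, restrict $W$ to the positions $(j_t,j_{t+1})$. Modulo squares of these variables, $Q=\Lambda(I+W+W^\top)$ and $\operatorname{tr}Q=p$. The coefficient of $\prod_tW_{j_tj_{t+1}}$ in $\operatorname{tr}Q^d$ is a sum over closed walks of length $d$ that go once around the cycle. Such a walk is specified by one of two directions, the times $d_t\ge1$ spent at the vertices, and one of $d$ starting positions. Its weight is $\prod_t\lambda_{j_t}^{d_t}$. The mixed derivative is thus $2w_r(\mathbf j)$, and
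$$\mathcal D\theta(W)=2\sum_r\int a_rw_r\,dH^{\otimes r}+O(\delta)+o(1)=V+O(\delta)+o(1).\tag{10}$$

**Step 2: the score.** Given $(\boldsymbol\eta,O)$, the data are Gaussian, with parameters that are smooth in $W$ and bounded on $\Omega$. So $\Phi$ is smooth, and we may differentiate the density under the integral.

For an $r$-tensor $u$ indexed by entries of $\mathbf G$, put
$$\nabla^{*r}u=\sum_{e_1,\dots,e_r}\partial^*_{e_1}\cdots\partial^*_{e_r}u_{e_1\dots e_r},\qquad\partial_e^*=G_e-\partial/\partial G_e .$$
This operator maps Gaussian chaos of order $q$ to order $q+r$, with norm at most $\sqrt{(q+r)!/q!}$. If the entries of $u$ are polynomials of degree at most $r$ in $\mathbf G$, it follows that
$$\mathbb E\{(\nabla^{*r}u)^2\mid\boldsymbol\eta\}\le C_r\,\mathbb E(\|u\|^2\mid\boldsymbol\eta).\tag{11}$$

Replacing $W$ by $W+E$ is the same as replacing $\mathbf Z$ by $\mathbf Z+\mathbf Z(OEO^\top)M$, where $M=O(I+W)^{-1}O^\top$. The tensor $\sum_{\mathbf j}a_r(\mathbf j)\bigotimes_tE_{j_tj_{t+1}}$ is invariant under simultaneous conjugation by $O$. Integration by parts therefore gives
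$$\mathcal D\Phi(W)=\mathbb E\big[\{F(\mathbf ZA_W)-\theta(W)\}\,S(M)\mid\Omega\big],\tag{12}$$
where
$$S(M)=\sum_{r=1}^k\sigma^{-r}\nabla^{*r}u_r(M),\qquad u_r(M)=p^{-r}\sum_{\mathbf j}a_r(\mathbf j)\bigotimes_t(\mathbf ZE_{j_tj_{t+1}}M).$$
We could subtract $\theta(W)$ because $S(M)$ is centered given $(\boldsymbol\eta,O)$. The same computation bounds each partial derivative of $\Phi$ up to order $k$ by $p^C$.

The entry of $u_r(I)$ at position $((i_t,j_{t+1}))_t$ is $p^{-r}a_r(\mathbf j)\prod_tZ_{i_tj_t}$. Consider tuples for which the pairs $(i_t,j_t)$ take $d$ distinct values. There are $O(p^{2d})$ of them, and $\mathbb E(\prod_tZ_{i_tj_t}^2\mid\Omega)\le Cp^{3(r-d)/2}$. They contribute $O(p^{-(r-d)/2})$ to $\mathbb E(\|u_r(I)\|^2\mid\Omega)$. Tuples with $d=r$ but with a repeated row or column contribute $O(1/p)$. Also, $\|u_r(M)-u_r(I)\|\le C\delta\|u_r(I)\|$.

By (11), conditionally on $\Omega$, the score $S(M)$ is within $C\delta+o(1)$ in $L^2$ of
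$$S_0=\frac1p\sum_{i,j}a_1(\lambda_j)\Big(\frac{Z_{ij}G_{ij}}\sigma-1\Big)+\sum_{r=2}^k\frac1{p^r}\sum^*_{\mathbf i,\mathbf j}a_r(\mathbf j)\prod_t\frac{Z_{i_tj_t}G_{i_tj_{t+1}}}\sigma .$$
Again by (11), $\mathbb E(S_0^2\mid\boldsymbol\eta)$ is bounded by a constant times an average of products of at most $k$ independent copies of $1+\eta^2$. These products are uniformly integrable, so $\|S_01_{\Omega^c}\|_2\to0$.

We may thus replace $S(M)$ by $S_0$ in (12) and remove the conditioning. The average of $F(\mathbf ZA_W)$ over $O$ is $\mathcal G$-measurable. Consequently
$$|\mathcal D\Phi(W)|\le\sqrt{\mathcal R}\,([S_0]+C\delta)+o(1).\tag{13}$$

**Step 3: projection.** We have $\mathbb E(S_0\mid\mathbf Z)=\mathcal S_1(s)+\sum_{r\ge2}\mathcal S_r(\psi,\dots,\psi)$. By Proposition 2.3 and (3), $[S_0]\le\|S_1\|_2+o(1)$, where
$$S_1=\frac yp\sum_{i,j}w_1(\lambda_j)(Z_{ij}^2-1)+\sum_{r=2}^k\frac{y^r}{rp^r}\sum^*_{\mathbf i,\mathbf j}w_r(\mathbf j)\prod_tZ_{i_tj_t}Z_{i_tj_{t+1}}.\tag{14}$$
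For $r\ge2$, each monomial occurs $2r$ times, and distinct monomials are orthogonal. Hence $\|S_1\|_2^2\to V$.

By (10) and (13), Lemma A.5 applies to $b_p=\Phi-\theta$. It yields
$$V-C\delta\le\sqrt{\mathcal R}\,(\sqrt V+C\delta).$$
Letting $\delta\to0$ gives $\mathcal R\ge V$. ∎

### C.2. The upper bound

Write $\Sigma=\Sigma_A$. All estimates are uniform on $\mathcal N_\epsilon$.

Let $\Theta_1,\dots,\Theta_n$ be i.i.d. symmetric random matrices, with mean $\bar\Theta$ of bounded norm and covariance operator $\mathcal K$. Expanding about the mean gives the Hoeffding decomposition
$$\sum_d\frac{g_d}{(n)_d}\sum^*_{\mathbf i}\operatorname{tr}\prod_{t=1}^d(\Sigma\Theta_{i_t})
=\operatorname{tr}g(\Sigma\bar\Theta)+\sum_{r=1}^k\frac1{(n)_r}\sum_{\mathbf i}^*\Big\langle c_r,\bigotimes_{t=1}^r(\Theta_{i_t}-\bar\Theta)\Big\rangle.\tag{15}$$
Here $c_r$ is the symmetrization of the multilinear form
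$$(\Delta_1,\dots,\Delta_r)\mapsto\sum_d\frac{d\,g_d}r\sum_{\substack{d_1+\dots+d_r=d\\d_t\ge1}}\operatorname{tr}\prod_{t=1}^r\{(\Sigma\bar\Theta)^{d_t-1}\Sigma\Delta_t\}.$$
The terms of (15) are orthogonal, and the $r$th has variance $\binom nr^{-1}\langle c_r,\mathcal K^{\otimes r}c_r\rangle$. The form $\operatorname{tr}\prod_t(Q_t\Delta_t)$ has Euclidean norm $\prod_t\|Q_t\|_F$. Thus $p^{-r/2}c_r$ is bounded, and is Lipschitz in $(\Sigma,\bar\Theta)$ for the operator norm.

Let $z$ be a row of $\mathbf Z$, written as a column vector. Take $\Theta=\varrho zz^\top$ with $\varrho=p/(z^\top\Sigma z)$. The left side of (15) is then $\sum_dg_d\hat t_d$. For any matrix $Q$,
$$\operatorname{tr}Q(\Theta-I)=\varrho\,z^\top Q^0z,\qquad Q^0=Q-\frac{\operatorname{tr}Q}p\Sigma .$$
Here $\operatorname{tr}Q^0=0$ and $\|Q^0\|_F\le C\|Q\|_F$.

For $\|Q\|_F\le1$, the variables $(z^\top Q^0z)^2$ are uniformly integrable. To see this, approximate $z_j$ in the off-diagonal part, and $z_j^2-1$ in the diagonal part, by bounded centered variables. The error is uniformly small in $L^2$, and the approximation is bounded in $L^4$.

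Next, $\varrho\to1$ in probability, and $\varrho\le C$ unless $\|z\|^2<p/2$. That event has exponentially small probability, and on it $|(\varrho-1)z^\top Q^0z|\le Cp\|Q\|_F$. Therefore
$$\|(\varrho-1)z^\top Q^0z\|_2=o(1)\|Q\|_F.\tag{16}$$

By (16), $\|\bar\Theta-I\|_F\to0$. Also, $\mathcal K$ is within $C\epsilon+o(1)$, in operator norm, of the covariance operator of $zz^\top-(z^\top\Lambda z/p)I$, which is bounded. Up to $C\epsilon+o(1)$, we may therefore compute the variance with this matrix in place of $\Theta-\bar\Theta$, and with $(\Lambda,I)$ in place of $(\Sigma,\bar\Theta)$. Tuples with repeated $j_t$ then contribute $O(p^{r-1})$ to $\|c_r\|^2$ and can be dropped. What remains is (14), with coefficients changed by $o(1)$ after normalization. So the variance is at most $V+C\epsilon+o(1)$.

For the bias, take $Q=\Sigma g'(\Sigma)$ and $e=z^\top\Sigma z/p-1$. Then $\varrho-1=-\varrho e$ and $\|e\|_2=O(p^{-1/2})$. Using (16), and writing $\circ$ for the entrywise product,
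$$\begin{aligned}
\operatorname{tr}g(\Sigma\bar\Theta)-\operatorname{tr}g(\Sigma)&=\operatorname{tr}Q(\bar\Theta-I)+O(\|\bar\Theta-I\|_F^2)=-\mathbb E(e\,z^\top Q^0z)+o(1)\\
&=-\frac1p\{2\operatorname{tr}(\Sigma Q^0)+(\tau-3)\operatorname{tr}(\Sigma\circ Q^0)\}+o(1)\\
&=-(\tau-1)\int xw_1\,dH+O(\epsilon)+o(1).
\end{aligned}$$
The constant in $\hat\theta_{\rm sign}$ cancels the leading term. ∎

## Appendix D: Proof of Theorem 3.2

### D.1. Parts (i) and (ii)

We may assume $M_p\ge1$. Put $J=\int w_1^2\,dH>0$. With $O$ as in Appendix C.1, let
$$A_t=O\exp\{t\,w_1(\Lambda)/p\}\Lambda^{1/2}.$$
For $t=o(p)$, we have $A_t\in\mathcal N_\epsilon$ and $\frac d{dt}\theta(A_t)=2J+o(1)$. Let $\mathbb P_t$ be the law of $\mathbf ZA_t$, averaged over $O$.

Varying $t$ rescales the columns of $\mathbf Z$. The corresponding score is $S=p^{-1}\sum_{i,j}w_1(\lambda_j)s(Z_{ij})$. For $0\le F\le1$, the average of $F(\mathbf ZA_t)$ over $O$ is $\mathcal G$-measurable. Hence $|\frac d{dt}\mathbb EF(\mathbf ZA_t)|\le[S]$, and
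$$d_{\rm TV}(\mathbb P_t,\mathbb P_0)\le t\,[S].$$
We have $M_p[S]\to0$. In case (i) this follows from Proposition 2.3 and (3), and in case (ii) from Proposition 2.4.

Fix $L$, and take $t_l=2lM_p/J$ for $l=1,\dots,L$. For large $p$, the events $\{|\hat\theta-\theta(A_{t_l})|\le M_p\}$ are disjoint. One of them has $\mathbb P_0$-probability at most $1/L$, and hence $\mathbb P_{t_l}$-probability at most $1/L+o(1)$. The same bound then holds for some fixed value of $O$. Letting $L\to\infty$ proves (4). ∎

### D.2. Part (iii)

Put $\tilde t_0=p$ and
$$\tilde t_d=\frac1{(n)_d}\sum^*_{\mathbf i}\prod_{t=1}^d\langle X_{i_t},X_{i_{t+1}}\rangle,\qquad\tilde\theta=\sum_{d=0}^kg_d\,(p/\tilde t_1)^d\,\tilde t_d .$$
Condition on $\max|Z_{ij}|\le p$, which has probability $1-O(p^{-2})$. The entries remain i.i.d. and symmetric, and by (c) their kurtosis is $\tau_p=O(\log p)$. Since $\tilde\theta$ is scale invariant, we may assume that they have unit variance and that $AA^\top=\Sigma_A$.

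Apply (15) to $x^d$, with $\Theta=zz^\top$. Then $\bar\Theta=I$ and $\mathcal K\preceq2\,\mathrm{Id}+\tau_p\Pi$, where $\Pi$ is the projection on diagonal matrices. The term $r=1$ has variance $O(\tau_p)$.

For $r\ge2$, apply $\Pi$ in slot $t$ of the form $\operatorname{tr}\prod_t(Q_t\Delta_t)$. In its squared norm, this replaces $\|Q_t\|_F^2\|Q_{t+1}\|_F^2$ by
$$\sum_j(Q_t^\top Q_t)_{jj}(Q_{t+1}Q_{t+1}^\top)_{jj}=O(p).$$
So the $r$th term has variance $O(1+\tau_p^r/p)=O(1)$. Thus $\tilde t_d=\operatorname{tr}\Sigma_A^d+O_{\mathbb P}(\sqrt{\log p})$ for each $d$. In particular $p/\tilde t_1=1+O_{\mathbb P}(\sqrt{\log p}/p)$, and the claim follows. ∎
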